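# The Complexity of Predicting Error Floors for Joint Linear-Programming Decoding of LDPC Codes and Gaussian Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the cost of predicting the word-error rate $P_e$ of joint linear-programming (LP) decoding. The channel has deterministic state transitions and additive Gaussian noise, and the transmitted codeword is fixed. Let $\sigma$ be the noise level and $\sigma_0$ the noise level of the waterfall. We obtain two pairs of matching bounds. First, if $\sigma\le\sigma_0/2$, then $\ln(1/P_e)$ can be located in polynomial time between a number and its square, up to constants. Under the randomized exponential time hypothesis (ETH), no smaller power is possible. Second, if $\sigma/\sigma_0\le w<1$, then any error rate down to $p$ can be estimated to fixed relative accuracy by solving $p^{-(2w-w^2)}$ linear programs, up to polynomial factors. Direct simulation needs about $1/p$. Under randomized Gap-ETH, time $p^{-\Omega(w)}$ is necessary. The algorithms apply to every parity-check matrix. The lower bounds are worst-case over matrices of row and column weight at most three, and hold on every linear intersymbol-interference channel.

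## I. Introduction

Storage systems need word-error rates near $10^{-12}$, which are very expensive to simulate. At such rates, low-density parity-check (LDPC) codes may have an error floor that is invisible in the waterfall region. Richardson estimated these floors by searching for the dominant failure patterns and evaluating each one separately [1]. Importance sampling around known patterns was developed further in [2]. These methods are accurate when the search has missed nothing important.

The LP decoder of Feldman, Wainwright and Karger [3] seems better suited to prediction, because its failures are described exactly by pseudo-codewords [4]. Flanagan [5] and Kim and Pfister [6] extended it to the joint decoding of a code and a finite-state channel. Kim and Pfister then gave an iterative solver resembling turbo equalization [7]. They present predictability as a main advantage of this decoder, and they describe error-floor prediction as an open problem [8]. Their method collects pseudo-codewords at low signal-to-noise ratio (SNR) and inserts them into a truncated union bound, which has no accuracy guarantee.

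There are two closely related lines of work. Chertkov and Stepanov used the convexity of the region of correct LP decoding to search for low-weight pseudo-codewords [9]. McGregor and Milenkovic proved that smallest stopping and trapping sets are hard to approximate, with consequences for iterative decoding on the erasure and binary symmetric channels [10]. Neither determines the cost of predicting an LP error rate in Gaussian noise.

In this paper, we determine this cost in two regimes, for a fixed transmitted codeword on a Gaussian channel with deterministic state transitions.

- **Polynomial time.** For $\sigma\le\sigma_0/2$, one can distinguish $P_e\ge \mathrm e^{-E}$ from $P_e\le \mathrm e^{-CE^2}$ (Theorem 3). Under ETH, the power 2 is optimal (Theorem 9).
- **Accurate estimation.** For $\sigma/\sigma_0\le w<1$, an explicit estimator reaches error rate $p$ at cost $p^{-(2w-w^2)}$, up to polynomial factors, without any list of pseudo-codewords (Theorem 6). Under Gap-ETH, this exponent is optimal up to a constant factor (Theorem 12).

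Both lower bounds hold on every linear intersymbol-interference (ISI) channel, including the memoryless one. They concern specially constructed codes and do not rule out better prediction for particular families.

Theorem 3 is an easy extension of the max-fractional distance bound of [3], [4], combined with Gaussian concentration (compare [11]). The new results are its optimality and the second pair of bounds. Our estimator turns the martingale proof of Gaussian concentration [12] into a sampler. State-dependent sampling [13] and mixture weights [14] are established ideas. The gap in Theorem 9 is created by hashing the parts of a split assignment, an idea related to [15].

Sec. II reviews the joint LP decoder and describes its error event. Sec. III develops the prediction algorithms, Sec. IV proves the lower bounds, and Sec. V concludes.

## II. Background: Error Rate of the Joint LP Decoder

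### A. Notation

Let $H$ be a binary parity-check matrix with $N$ columns. The channel starts in a known state, and its next state is a function of the current state and input bit. A trellis edge $e$ has noiseless output $a(e)$. Let $\gamma$ be the smallest difference between two distinct output values.

The transmitted codeword $c$ produces noiseless outputs $a_i^c$. The receiver sees $y_i=a_i^c+\sigma z_i$, where $z\in\mathbb R^N$ is standard Gaussian. We write $Q$ for the Gaussian tail function.

A *linear ISI channel* has outputs $\sum_{t=0}^{\nu}h_t(1-2x_{i-t})$ for inputs $x_i\in\{0,1\}$, where $h\ne0$ and $x_i=0$ for $i\le0$. The dicode and PR2 channels are examples.

We use the following inequality [12]. If $G$ is $\ell$-Lipschitz, then
$$\Pr\{G(z)\ge \mathbb E G+t\}\le \mathrm e^{-t^2/(2\ell^2)},\qquad t\ge0. \tag{1}$$

### B. Joint LP Decoder

Let $\mathcal P_{\mathcal T}(H)$ be the set of unit flows $g=(g_{i,e})$ through the trellis whose input marginals lie in the relaxed polytope $\mathcal P(H)$ of [3]. The joint LP decoder minimizes $\sum_{i,e}g_{i,e}(y_i-a(e))^2$ over this set. Let $P_e$ be the probability that the transmitted path $g^c$ is not the unique minimizer.

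Define the linear maps
$$D(g)=\sum_{i,e}g_{i,e}(a(e)-a_i^c)^2,\qquad \delta_i(g)=\sum_e g_{i,e}(a(e)-a_i^c).$$
Both vanish at $g^c$. We assume that $D(g)>0$ for every feasible $g\ne g^c$ and that $\delta$ does not vanish on all feasible points. Otherwise $P_e$ is 1 or 0.

**Definition 1.** With $g$ ranging over $\mathcal P_{\mathcal T}(H)\setminus\{g^c\}$, let
$$F(z)=\max_g\frac{2\langle z,\delta(g)\rangle_+}{D(g)},\qquad d=\min_g\frac{D(g)}{\|\delta(g)\|_2},\qquad \sigma_0=\frac1{\mathbb E F(z)}.$$
Here $d$ is the minimum generalized Euclidean distance of [6], [8]. We call $\sigma_0$ the *waterfall noise level*.

The function $F$ is convex and $(2/d)$-Lipschitz. One LP evaluates it: maximize $2\langle z,\delta(v)\rangle$ over the cone generated by $\mathcal P_{\mathcal T}(H)-g^c$, subject to $D(v)\le1$. For almost every $z$, a maximizer also gives $\nabla F(z)=2\delta(v)$. This is the direction of the first pseudo-codeword that causes an error when the noise grows along $z$.

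**Lemma 2.** *The decoder fails exactly when $\sigma F(z)\ge1$. For $\sigma\le\sigma_0$,*
$$Q\!\left(\frac d{2\sigma}\right)\le P_e\le\exp\left(-\frac{d^2}8\Big(\frac1\sigma-\frac1{\sigma_0}\Big)^2\right). \tag{2}$$
*For $\sigma\ge\sigma_0$, the right side bounds $1-P_e$.*

*Proof:* The cost of $g$ minus the cost of $g^c$ is $D(g)-2\sigma\langle z,\delta(g)\rangle$. This gives the first claim. A flow attaining $d$ gives the lower bound. The upper bounds follow from (1) applied to $F$ and $-F$. ∎

Thus the transition occurs at $\sigma_0$ when $d$ is large. A flow attaining $d$ also shows that
$$\mathbb E F\ge \frac{2}{d\sqrt{2\pi}}. \tag{3}$$
The Gaussian Poincaré inequality now gives $\operatorname{Var}F\le2\pi(\mathbb E F)^2$. Hence $O(\epsilon^{-2})$ LPs estimate $\sigma_0$ to relative accuracy $\epsilon$.

## III. New Results: Error-Floor Prediction

### A. Prediction in Polynomial Time

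Let $\kappa=\min_g D(g)/\|\delta(g)\|_\infty$. The number $2/\kappa$ is the largest value of $F$ on the signed unit vectors, so $2N$ LPs compute $\kappa$.

**Theorem 3.** *We have $\gamma\kappa\le d^2\le\kappa^2$. If $\sigma\le\sigma_0/2$, then*
$$Q\!\left(\frac\kappa{2\sigma}\right)\le P_e\le\exp\left(-\frac{\gamma\kappa}{32\sigma^2}\right).$$
*Under this condition, a polynomial-time algorithm distinguishes $P_e\ge\mathrm e^{-E}$ from $P_e\le\mathrm e^{-CE^2}$ for every $E\ge1$. The constant $C$ depends only on the channel and $\sigma$.*

*Proof:* Since $\|\delta\|_2\ge\|\delta\|_\infty$, we have $d\le\kappa$. Any two output values satisfy $(a-a')^2\ge\gamma|a-a'|$, so $\|\delta\|_1\le D/\gamma$. Therefore
$$\|\delta\|_2^2\le\|\delta\|_1\|\delta\|_\infty\le D^2/(\gamma\kappa).$$
The bounds on $P_e$ follow from (2).

The algorithm tests whether $\kappa\le32\sigma^2E/\gamma$. This holds if $P_e\ge\mathrm e^{-E}$, and it implies $P_e\ge Q(16\sigma E/\gamma)>\mathrm e^{-CE^2}$. ∎

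### B. Estimator Derivation

We now estimate $P_e$ itself. Put $G=\sigma F$, so that the error event is $\{G\ge1\}$. Assume $\mathbb E G=\sigma/\sigma_0\le w<1$. The function $G$ is $1/r$-Lipschitz with $r=d/(2\sigma)$, and (3) gives $1/r<3$.

There are three steps. First, the noise is generated in $M$ small increments. Second, each increment is biased toward the average of $\nabla G$ over random completions of the noise. Third, the best strength of the bias depends on the unknown distance $d$, so the strength is randomized.

> **Algorithm 1: One run of the error-rate estimator**
>
> The parameters are integers $q$ and $M$.
>
> - **Step 1.** Choose $\lambda$ uniformly from $\{0,\dots,q\}$. Set $x_0=0\in\mathbb R^N$.
> - **Step 2.** For $j=1,\dots,M$:
>   - (i) Draw independent standard Gaussian vectors $Z_{j,1},\dots,Z_{j,M}$ and compute
>   $$v_j=\frac1M\sum_{l=1}^M\nabla G\Big(x_{j-1}+\sqrt{1-\tfrac{j-1}M}\,Z_{j,l}\Big).$$
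>   - (ii) Draw $\xi_j\sim\mathcal N(\lambda v_j/M,\,I/M)$ and set $x_j=x_{j-1}+\xi_j$.
> - **Step 3.** Compute $S=\sum_j\langle v_j,\xi_j\rangle$ and $T=\frac1M\sum_j\|v_j\|_2^2$.
> - **Step 4.** Output
> $$Y=\frac{(q+1)\,\mathbf 1\{G(x_M)\ge1\}}{\sum_{l=0}^q\exp(lS-l^2T/2)}.$$

One run solves $M^2+1$ LPs. As usual in simulation, we treat Gaussian sampling and real arithmetic as exact.

### C. Variance Analysis

Write $\mathbb E_0$ for expectation when $\lambda$ is fixed to zero. In that case $x_M$ is standard Gaussian. The next lemma shows that $S$ tracks the value of $G$.

**Lemma 4.** *Let $R=G(x_M)-\mathbb E G-S$. There is an absolute constant $C_0$ such that, if $M\ge C_0q^{12}N^3$, then $\mathbb E_0\mathrm e^{\beta R}\le2$ for $0\le\beta\le q^2$.*

*Proof:* Put $G_j(x)=\mathbb E\,G(x+\sqrt{1-j/M}\,z)$. Then $R=\sum_jR_j$, where
$$R_j=G_j(x_j)-G_{j-1}(x_{j-1})-\langle v_j,\xi_j\rangle.$$
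Condition on everything before round $j$. Then $v_j$ and $\xi_j$ are independent, and $R_j$ has mean zero. Both $v_j$ and $\nabla G_j(x_j)$ have mean $\bar v=\nabla G_{j-1}(x_{j-1})$.

Write $R_j=R_j'+\langle\bar v-v_j,\xi_j\rangle$. The two terms are orthogonal, and the second has variance at most $9/M^2$. The Poincaré inequality gives
$$\mathbb E_0(R_j')^2\le\frac1M\,\mathbb E_0\|\nabla G_j(x_j)-\bar v\|_2^2.$$
For $j=M$, this is at most $9/M$. For $j<M$, Gaussian integration by parts shows that $\nabla G_j$ is Lipschitz with constant $3/\sqrt{1-j/M}$. Since $\mathbb E_0\|\xi_j\|_2^2=N/M$, the bound is then at most $9N/(M(M-j))$.

We also have $|R_j|\le6\|\xi_j\|_2+3\sqrt{N/M}$. As $M\ge\beta^2N$, this gives
$$\mathbb E_0|R_j|^3\mathrm e^{\beta|R_j|}=O\big((N/M)^{3/2}\big).$$
None of these bounds depends on the past. Apply $\mathrm e^u\le1+u+u^2/2+|u|^3\mathrm e^{|u|}$ in each round and multiply. The result is
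$$\ln\mathbb E_0\mathrm e^{\beta R}=O\left(\frac{\beta^2N\ln M}M+\frac{\beta^3N^{3/2}}{\sqrt M}\right),$$
which is at most $\ln2$ when $C_0$ is large. ∎

**Lemma 5.** *Let $0<p\le1/2$, $q=\lceil2\ln(1/p)\rceil$ and $P_*=\max(P_e,p)$. With $M$ as in Lemma 4,*
$$\mathbb E Y=P_e,\qquad \mathbb E Y^2=O\big(q^{3/2}P_*^{\,1+(1-w)^2}\big).$$

*Proof:* The auxiliary vectors $Z_{j,l}$ have the same law for every $\lambda$. A run with parameter $\lambda$ therefore has density $\exp(\lambda S-\lambda^2T/2)$ relative to a run with parameter zero. Step 4 divides by the average of these densities, so $\mathbb E Y=P_e$.

We have $T\le1/r^2$, and $S\ge1-w-R$ on the error event. Keeping one term $\lambda\in\{0,\dots,q\}$ of the denominator gives
$$\mathbb E Y^2\le(q+1)\exp\Big(-\lambda(1-w)+\frac{\lambda^2}{2r^2}\Big)\,\mathbb E_0\big[\mathbf 1\{G(x_M)\ge1\}\mathrm e^{\lambda R}\big].$$
By Hölder's inequality and Lemma 4, the last expectation is at most $2P_e^{1-1/q}\le2\sqrt{\mathrm e}\,P_*$.

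Let $\rho=\min(r,\sqrt q)$ and take $\lambda=\lfloor(1-w)\rho^2\rfloor$. The exponential factor is then at most $\exp(1-(1-w)^2\rho^2/2)$. It remains to show that $\mathrm e^{-\rho^2/2}=O(\sqrt q\,P_*)$. If $\rho=\sqrt q$, this follows from $\mathrm e^{-q/2}\le p$. Otherwise it follows from $P_e\ge Q(r)=\Omega(\mathrm e^{-r^2/2}/(1+r))$. ∎

**Theorem 6.** *Consider any channel, parity-check matrix and codeword as in Sec. II, with $\sigma/\sigma_0\le w<1$. Let $0<p\le1/2$ and $0<\epsilon<1$. By solving*
$$\epsilon^{-2}\operatorname{poly}\big(N,\ln(1/p)\big)\;p^{-(2w-w^2)}$$
*LPs, one obtains an unbiased estimate $\hat P$ such that $|\hat P-P_e|\le\epsilon\max(P_e,p)$ with probability at least $3/4$.*

*Proof:* Lemma 5 gives $\mathbb E Y^2=O(q^{3/2}P_*^2\,p^{-(2w-w^2)})$. Average independent runs and apply Chebyshev's inequality. ∎

The exponent is less than one at every SNR above the waterfall. It equals $3/4$ at about 6 dB above the waterfall and tends to zero as the SNR grows. Close to the waterfall the guaranteed gain is small, and we have not optimized the polynomial factor.

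## IV. Limits of Error-Floor Prediction

Throughout this section, we fix a linear ISI channel and $\sigma>0$, and we transmit the all-zero codeword. By rescaling, we may assume $\|h\|_2=1$. All algorithms may be randomized with bounded error. We use two standard hypotheses.

- **ETH** [16]. For some $\delta_0>0$, satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\delta_0n})$.
- **Gap-ETH** [17], [18]. There are $\delta_0,\eta,\Delta>0$ for which the following problem cannot be solved in time $O(2^{\delta_0n})$. A 3-CNF formula has $n$ variables, each in at most $\Delta$ clauses. Decide whether it is satisfiable or every assignment violates at least $\eta n$ clauses.

For suitable $\eta$ and $\Delta$, the second problem is NP-hard [19], [20].

### A. Code Construction

A *min-linear map* is a function $f=(f_1,\dots,f_J)$ of a nonnegative vector $\mu$, in which each $f_j$ is a minimum of nonzero linear forms with nonnegative integer coefficients. Its *size* $s$ is the number of variables plus the sum of all coefficients. Define
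$$V=\max_{\|\mu\|_1=1}\|f(\mu)\|_2,\qquad B=\mathbb E\max_{\|\mu\|_1=1}\sum_jf_j(\mu)|z_j|.$$
We build a code whose error floor is controlled by $V$ and whose waterfall is controlled by $B$.

**Lemma 7.** *Given $f$ and an integer $K>1/V$, one can construct in time $(sK)^{O(1)}$ a parity-check matrix with row and column weights at most three such that*
$$\frac K{V+1/K}\le d\le\frac{K+8B+1}{V-1/K},\qquad \sigma_0\ge\frac K{6B+1}.$$

*Proof:* We first remove the channel memory. After each bit of the code built below, insert $\nu$ guard bits that are forced to zero by weight-one checks. The remaining bits then affect disjoint sets of outputs. If their marginals are $\omega$, then $D=4\|\omega\|_1$, and $\delta$ consists of the blocks $-2\omega_ih$. Hence
$$d=2\min_\omega\frac{\|\omega\|_1}{\|\omega\|_2},\qquad \frac1{\sigma_0}=\mathbb E\max_\omega\frac{\langle\omega,z\rangle_+}{\|\omega\|_1}. \tag{4}$$
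Here $\omega$ ranges over the nonzero points of the fundamental cone [4]. This cone consists of the nonnegative vectors in which each entry of a check is at most the sum of the other entries of that check.

*Wires and gates.* A wire is a path of bits joined by weight-two checks. All its bits have the same value in the cone. Each bit is used in at most one further check, so column weights are at most three. There are two gates, each with input wires $u,v$ and a new output wire $t$. A repeated name below denotes different bits of the same wire.

- The sum gate is the check $\{t,u,v\}$. It forces $t\le u+v$ and permits equality. Taking $u=v$ gives a doubling gate.
- The minimum gate is the pair of checks $\{t,u,u\}$ and $\{t,v,v\}$. It forces $t\le2\min(u,v)$ and permits equality.

In an acyclic circuit, the input values therefore give an upper bound on every wire, and all these bounds can be attained simultaneously.

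*The circuit.* Let $2^b$ be the least power of two that is at least $s$. Compute the linear forms with sum gates. For each $j$, repeat forms until there are $2^b$ of them, and apply a balanced tree of minimum gates. This computes $2^bf_j$. Call the output wires of all these gates *inner* wires. They need $O(s^2)$ bits in total.

Follow each tree by a chain of $L$ doubling gates, with exactly three bits in each chain wire. Choose the least $L$ for which $\Gamma=2^{b+L}\ge C_1s^4K^3$, where $C_1$ is a large absolute constant. Give each input wire $K\Gamma$ bits.

*Norms.* A nonzero point of the cone has a nonzero input. Scale it so that the input values are $\mu/\Gamma$ with $\|\mu\|_1=1$. Its three parts satisfy the following bounds.

- The input wires have $\ell_1$-norm $K$ and $\ell_2$-norm at most $\sqrt{K/\Gamma}\le1/(2K)$.
- Each inner bit is $O(s^2/\Gamma)$, so the inner wires have $\ell_1$-norm at most $1/(2K)$.
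- The wires of chain $j$ are at most $2^{-i}f_j(\mu)$, for $0\le i<L$.

When all bounds are attained, the chains have $\ell_2$-norm $2\sqrt{1-4^{-L}}\,\|f(\mu)\|_2$. Their $\ell_1$-norm is at most $6\|f(\mu)\|_1\le6\sqrt{\pi/2}\,B\le8B$.

Thus every scaled point has $\|\omega\|_1\ge K$ and $\|\omega\|_2\le2V+2/K$. Since $V\le s$, some point has $\|\omega\|_1\le K+8B+1$ and $\|\omega\|_2\ge2V-2/K$. This proves the bounds on $d$.

Finally, we bound the expected maximum of $\langle\omega,z\rangle_+$ part by part. The chains contribute at most $3\sum_i2^{-i}B\le6B$. The noise on an input wire sums to a Gaussian of variance $K\Gamma$, so the inputs contribute at most $s\sqrt{K/\Gamma}\le1/2$. The inner wires contribute $O(s^4/\Gamma)\le1/2$. Now apply (4). ∎

### B. Optimality of the Square

**Lemma 8.** *Fix $m\ge2$. Given a 3-CNF formula with $n\ge m$ clauses and a power of two $k\ge n$, one can construct a random min-linear map with size and construction time $2^{O(n/m)}k^{O(m^2)}$. It has $B=O_m(k\sqrt{\ln k})$. With probability $1-o(1)$:*

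- *if the formula is satisfiable, then $V\ge\sqrt k/(m+1)$;*
- *if it is unsatisfiable, then $1\le V=O_m(\sqrt n)$.*

*Proof:* Split the clauses into $m$ groups of at most $\lceil n/m\rceil$ clauses. Let $X_i$ be the set of assignments to the variables of group $i$ that satisfy this group, so $|X_i|\le8^{\lceil n/m\rceil}$. If some $X_i$ is empty, output the map $f(\mu)=\mu$ in one variable.

For each variable, list the groups that contain it, and reserve one coordinate of $\mathbb F_2^{3n}$ for each consecutive pair in the list. Let $\phi_i(x)$ contain the value of the variable in each coordinate whose pair includes $i$, and zero elsewhere. Then $\sum_i\phi_i(x_i)=0$ exactly when $x_1,\dots,x_m$ are consistent, that is, when they form a satisfying assignment.

*Random tests.* Put $c_m=\lceil\ln(2m)\rceil$. Let $t$ be least with $2^t\ge2k(c_mk)^m$, and let $J=2k\,2^{t(m-1)}$. For each $j\le J$, choose independently a uniform linear map $A_j:\mathbb F_2^{3n}\to\mathbb F_2^t$ and a uniform tuple $(y_{j1},\dots,y_{jm})$ of vectors in $\mathbb F_2^t$ with sum zero. Define
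$$S_{ji}=\{x\in X_i:A_j\phi_i(x)=y_{ji}\}.$$
A tuple $(x_1,\dots,x_m)$ *passes* test $j$ if $x_i\in S_{ji}$ for all $i$. A consistent tuple passes with probability $2^{-t(m-1)}$. An inconsistent tuple also needs its nonzero sum to lie in the kernel of $A_j$, so it passes with probability $2^{-tm}$.

The map has variables $\mu_{ix}$ for $x\in X_i$, and $\zeta_0,\dots,\zeta_J$. Its components are $f_0=\zeta_0$ and
$$f_j=\min\Big(k\zeta_j,\ \sum_{x\in S_{j1}}\mu_{1x},\ \dots,\ \sum_{x\in S_{jm}}\mu_{mx}\Big),\qquad 1\le j\le J.$$
Tests with an empty $S_{ji}$ are omitted. The component $f_0$ only ensures that $V\ge1$. When the variables sum to one, we have $f_j\le1$ and $\|f\|_1\le k$. Hence $B\le k\,\mathbb E\max_j|z_j|=O_m(k\sqrt{\ln k})$.

*Satisfiable formulas.* A fixed consistent tuple passes a binomial number of tests with mean $2k$. With probability $1-o(1)$, it passes at least $k$. Give mass $1/(m+1)$ to each of its $m$ parts, and set $\zeta_j=1/(k(m+1))$ for $k$ passed tests. Then $k$ components equal $1/(m+1)$.

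*Unsatisfiable formulas.* Fix a list of length $\Lambda\le c_mk$ from each $X_i$, with repetitions allowed. Say that the lists *hit* a test if some tuple drawn from them passes it. The tests are independent, and the expected number hit is at most $J\Lambda^m2^{-tm}\le1$. The probability that at least $u=7n\Lambda$ tests are hit is therefore at most $1/u!\le2^{-u}$.

There are at most $2^{6n\Lambda}$ choices of lists. So with probability $1-o(1)$, for every $\Lambda\le c_mk$, no choice hits more than $7n\Lambda$ tests. Assume this event.

Now fix any values of the variables with sum one, and let $2^l\le k$. We may assume each $\mu_i$ is nonzero, since otherwise $f_1,\dots,f_J$ vanish. Draw $\Lambda=c_m2^l$ independent elements of each $X_i$ with probabilities proportional to $\mu_{ix}$. If $f_j\ge2^{-l}$, each list misses $S_{ji}$ with probability at most $\mathrm e^{-c_m}\le1/(2m)$. Test $j$ is then hit with probability at least $1/2$. Taking expectations gives
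$$\#\{j\ge1:f_j\ge2^{-l}\}\le14c_mn2^l.$$
Components below $1/k$ contribute at most $\|f\|_1/k\le1$ to $\|f\|_2^2$, and $f_0$ contributes at most 1. Therefore
$$\|f\|_2^2\le2+\sum_{l\ge1}4^{1-l}\cdot14c_mn2^l=2+56c_mn.\qquad∎$$

**Theorem 9.** *Assume ETH. Fix a linear ISI channel, $\sigma>0$ and $0<\epsilon<1$. Consider inputs $(H,E)$, where $H$ has row and column weights at most three and $\sigma\le\sigma_0/2$. No polynomial-time algorithm distinguishes*
$$P_e\ge\mathrm e^{-E}\qquad\text{from}\qquad P_e\le\mathrm e^{-E^{2-\epsilon}}.$$
*The same holds for distinguishing $d^2\le E$ from $d^2\ge E^{2-\epsilon}$.*

*Proof:* Let $k$ be the least power of two that is at least $n^{6/\epsilon}$. Apply Lemma 8, and then Lemma 7 with $K=kn$. Since $B=o(K)$, we have $\sigma_0\to\infty$, so $\sigma\le\sigma_0/2$ for large $n$. Set $E=kn^3$. Then $E\le k^{1+\epsilon/2}$ and $E^{2-\epsilon}\le k^2$.

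For a satisfiable formula, $d^2=O_m(kn^2)$. By (2), both $d^2$ and $\ln(1/P_e)$ are at most $E$ for large $n$. For an unsatisfiable formula, $d^2=\Omega_m(k^2n)$, and both are at least $k^2$.

A polynomial-time algorithm would thus decide satisfiability in time $2^{O(n/m)}n^{O_{m,\epsilon}(1)}$. The constant in the first exponent does not depend on $m$. Taking $m$ large contradicts ETH. ∎

On the memoryless channel, $d^2/4$ is the minimum Gaussian-channel pseudo-weight of [4]. Theorems 3 and 9 therefore show that, under ETH, the max-fractional weight predicts it within the best power that polynomial time allows.

The codes above have low rate, but this is not essential.

**Corollary 10.** *Assume ETH. For each linear ISI channel, each $R_0<1$ and all sufficiently small $\sigma$, the conclusion of Theorem 9 also holds for codes of rate at least $R_0$, with column weights at most three and row weights bounded in terms of $R_0$.*

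*Proof:* Take $(3,d_c)$-regular codes of length $N'$, logarithmic girth and rate greater than $R_0$, as constructed in [21]. On the memoryless Gaussian channel at some fixed noise level, their LP error rate is $\exp(-N'^{\,\Omega(1)})$ [22]. By Lemma 2, they have $d=N'^{\,\Omega(1)}$ and $\sigma_0=\Omega(1)$ on that channel.

Insert $\nu$ guard bits after every $\ell$ bits, where the constant $\ell$ is large enough to keep the rate above $R_0$. Let $h_*$ be the first nonzero tap. Each nonzero block of a path contributes at least $4h_*^2$ to $D$, so $D\ge4h_*^2\|\omega\|_1/\ell$. Also, $\delta$ is a linear image of $\omega$ with operator norm at most $2\|h\|_1$. The expectation of a convex function of a centered Gaussian increases with the covariance. Hence $d$ and $\sigma_0$ decrease by at most constant factors on the ISI channel.

Append this code to the code in Theorem 9, taking $N'$ to be a sufficiently large power of its length. The joint polytope is a product. Its distance is the smaller of the two distances, and its value of $1/\sigma_0$ is at most the sum of the two values. For small $\sigma$, the proof of Theorem 9 now applies unchanged. ∎

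### C. Order of the Simulation Exponent

Take a formula as in the statement of Gap-ETH, and put $\eta'=\eta/(8\Delta)\le1/8$. Use one variable $\mu_l$ for each of the $2n$ literals, and write $x_l=n\mu_l$. Let $\tau$ be the minimum of the sums $x_l+x_{\neg l}$ over all variables and the sums $\sum_{l\in C}x_l$ over all clauses $C$. For an integer $\alpha\ge\sqrt n$, define the min-linear map
$$f_0=\alpha\tau,\qquad f_l=\min(x_l,\tau).$$

**Lemma 11.** *This map has $B\le\alpha+2n$. If the formula is satisfiable, then $V^2=\alpha^2+n$. If every assignment violates at least $\eta n$ clauses, then $\alpha^2/4\le V^2\le\alpha^2+(1-\eta')n$.*

*Proof:* When $\|\mu\|_1=1$, we have $\sum_lx_l=n$ and $\tau\le1$. This gives the bound on $B$. The point with all $x_l=1/2$ gives $V\ge\alpha/2$. Moreover,
$$\alpha^2+n-\|f\|_2^2=\alpha^2(1-\tau^2)+\sum_l(x_l-f_l^2), \tag{5}$$
and every term on the right is nonnegative. All terms vanish at the indicator of a satisfying assignment.

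Suppose that (5) is less than $\eta'n$. Then $1-\tau<\eta'$. Declare the larger literal of each variable true. Every violated clause contains a false literal with $x_l\ge\tau/3\ge1/4$. We count the variables that have such a literal.

If $x_l\le3/4$, the literal contributes at least $3/16$ to (5). There are fewer than $16\eta'n/3$ such variables. Otherwise $x_l+x_{\neg l}-\tau\ge1/2$. These excesses are nonnegative and sum to $n(1-\tau)$ over all variables, so there are fewer than $2\eta'n$ variables of this second kind. In total, fewer than $8\eta'n\Delta=\eta n$ clauses are violated. ∎

**Theorem 12.** *Assume Gap-ETH, and fix a linear ISI channel and $\sigma>0$. There is $c_0>0$ such that the following holds for every fixed $w\in(0,1)$. No algorithm with running time*
$$\operatorname{poly}\big(N,\ln(1/p)\big)\;p^{-c_0w}$$
*estimates $P_e$ to within $\frac12\max(P_e,p)$ for all $p$ and all matrices with row and column weights at most three and $\sigma/\sigma_0\le w$.*

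*Proof:* It suffices to treat $w\le\eta'/20$. The instances for this endpoint are valid for larger $w$, after decreasing $c_0$. Apply Lemmas 11 and 7 with
$$\alpha=\Big\lceil\sqrt{\big(\tfrac{\eta'}{10w}-1\big)n}\,\Big\rceil,\qquad K=\Big\lceil\frac{25(1+\sigma)n}w\Big\rceil.$$
For large $n$ we have $B\le3n$. Hence $\sigma/\sigma_0\le w$ and $8B+1\le wK$. Put
$$E_0=\frac{K^2}{8\sigma^2(\alpha^2+n)}=\Theta(n/w),$$
where the implied constants do not depend on $w$.

For a satisfiable formula, Lemma 7 and (2) give
$$\ln(1/P_e)\le\big((1+w)^2+o(1)\big)E_0\le(1+3w)E_0.$$
In the other case, $V^2\le(1-10w+o(1))(\alpha^2+n)$. Since $w\le1/160$,
$$\ln(1/P_e)\ge\big((1-w)^2(1+10w)-o(1)\big)E_0\ge(1+7w)E_0.$$
Take $p=\exp(-(1+5w)E_0)$. The estimate exceeds $2p$ in the first case and is below $2p$ in the second. The total running time is $\operatorname{poly}(n)\,2^{O(c_0n)}$, which contradicts Gap-ETH for small $c_0$. ∎

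**Corollary 13.** *On every linear ISI channel, it is NP-hard to approximate $d$ within some constant factor greater than one, even for row and column weights at most three. In particular, this holds for the minimum Gaussian-channel pseudo-weight.*

*Proof:* Take $\alpha=\lceil\sqrt n\rceil$ and $K=n^2$. Then $d=(1+o(1))K/V$, and Lemma 11 gives a constant gap in $V$. The reduction is deterministic and takes polynomial time. ∎

## V. Conclusions

In this paper, we quantify the predictability of joint LP decoding for a fixed codeword in Gaussian noise. For $\sigma\le\sigma_0/2$, polynomial time determines the logarithm of the error rate up to squaring. At every SNR above the waterfall, the error rate itself can be estimated with a smaller power of $1/P_e$ than direct simulation needs. On linear ISI channels and for worst-case codes, the square is optimal under ETH, and the simulation exponent has the optimal order $\sigma/\sigma_0$ under Gap-ETH. The exact simulation exponent remains open, as does the cost of prediction when the error rate is averaged over codewords.
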